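# On optimal preconditioners for time-parallel control of dissipative equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** ParaDiag methods solve optimal-control problems in rounds of independent spatial solves. The terminal-cost method of Bouillon, Samaey and Meerbergen deteriorates as the regularization parameter $\gamma$ decreases, and its analysis assumes self-adjointness. We consider $y'+Ky=u$ on $[0,T]$ with a constant accretive matrix $K$, fully distributed control, and full-state observation with arbitrary scalar weights in time. For $L$ implicit-Euler steps, we construct a preconditioner by rescaling the forward and adjoint solves with the solution of a scalar Riccati recursion. Its condition number is bounded by an absolute constant when $K$ is normal. When the numerical range of $K$ lies in a sector of half-angle $\theta$, it reduces any initial error by a factor $\varepsilon$ in $O(\sqrt{1+\chi}\,\log(1/\varepsilon))$ rounds. The number $\chi$ is explicit, and equals $\min\{T/\gamma,\sqrt L,\sec\theta\}$ for terminal cost. For $\chi\ge24$, we prove a matching worst-case lower bound for all deterministic methods that access $K$ through forward and adjoint solves, with any dimension-independent number of solves per round. For general contractive propagators, we find the minimax error after every even number of rounds exactly, and show that the Riccati scaling attains it.

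## 1. Introduction

Consider steering the equation $y'=-Ky+u$ over $[0,T]$, where $K\in\mathbb C^{M\times M}$ is *accretive*, meaning $K+K^*\ge0$. With $L$ steps of length $\tau=T/L$ and scaled controls $v_l=\tau u_l$, the discrete problem is to minimize

$$
J(v)=\sum_{l=1}^L|v_l-c_l|^2+\sum_{l=1}^Lq_l|y_l-d_l|^2,\qquad y_l=\Phi(y_{l-1}+v_l),\quad y_0=0. \tag{1.1}
$$

The propagator $\Phi$ is a contraction. Implicit Euler has $\Phi=(I+\tau K)^{-1}$. The weights $q_l\ge0$ are arbitrary but not all zero, and they include the two standard objectives:

$$
\text{Tracking: } q_l=\tau^2/\gamma,\qquad\quad \text{Terminal cost: } q_L=\tau/\gamma,\ \ q_l=0\ \ (l<L).
$$

A nonzero initial state can be absorbed into the targets $d_l$. The usual problem has $c=0$, and the correction to an initial guess $v^0$ solves (1.1) with $c=-v^0$ and modified targets. Allowing every $c$ therefore means allowing every initial guess.

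Time-parallel methods for (1.1) often place parallel initial-value solvers inside an optimization loop [6], or precondition the optimality system with a matrix that can be diagonalized in time [20]. Bouillon, Samaey and Meerbergen [1] extended the second approach, ParaDiag, to non-self-adjoint equations and terminal cost. Their theory assumes $K=K^*$, and their terminal-cost method slows down for small $\gamma$. They ask whether another preconditioner avoids this, and how such methods behave for advection. Behind both questions lies a more basic one: *how many sequential rounds of solves does optimal control require?*

We answer this for deterministic methods built from forward and adjoint solves, and for every choice of weights. For terminal cost, the results are as follows.

- With implicit Euler and normal accretive $K$, a new preconditioner has condition number at most $2$ if $\gamma\ge\tau$, and at most an absolute constant for all $\gamma$.
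- With implicit Euler and numerical range in a sector of half-angle $\theta$, the worst-case number of rounds is
$$\Theta\Big(\min\{T/\gamma,\ \sqrt L,\ \sec\theta\}^{1/2}\log(1/\varepsilon)\Big)$$
once the minimum is at least $24$. In particular, no method in our model is parameter-robust over all accretive $K$.
- Over all contractions $\Phi$, the best worst-case relative error after $2j$ rounds is exactly $1/\mathcal T_j(1+2\gamma/T)$, where $\mathcal T_j$ is the Chebyshev polynomial.

Section 2 constructs and analyzes the preconditioner. Section 3 defines the computational model and states the optimality theorems. Section 4 derives the consequences for weak scaling, and Section 5 concludes. The longer proofs are in the appendices. We work in exact arithmetic, and $C$ and $c_0$ denote positive absolute constants.

We close with the nearest earlier work. For tracking, our preconditioner is a variant of the matching strategy of Pearson, Stoll and Wathen [15, 16], and time-parallel preconditioners with robust bounds are known [9, 11]. We claim no novelty for that upper bound. Mardal, Sogn and Takacs [12] give a robust time-parallel preconditioner for observations on parts of the time interval or at isolated times, for the heat equation. Garai [5] analyzes a continuous ParaDiag iteration with a terminal term, also for the heat equation. Replacing block pivots by scalar surrogates is the idea behind filtering and analytic factorizations [4, 18], and the terminal-cost feedback below resembles the guiding drift of Delyon and Hu [2]. Our lower bounds use Nemirovski's adversary argument [13], with parallel queries as in [19]. The new parts are the non-self-adjoint bounds for general weights, and the control problems that show them to be sharp.

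## 2. ParaDiag for general objectives

### 2.1. The all-at-once system

Take $x_l=y_{l-1}+v_l$ as unknowns, so that $y_l=\Phi x_l$ and $v_l=x_l-\Phi x_{l-1}$ with $x_0=0$. Write $v=\mathcal Bx$. We identify Hermitian matrices with their quadratic forms and use $\|\cdot\|$ for space-time norms. Minimizing $J$ means solving a system with the positive definite matrix

$$
A(x)=\|v\|^2+\sum_lq_l|y_l|^2 .
$$

We thus discretize before optimizing. For terminal cost, this differs from [1] by a factor $I+\tau K^*$ in the terminal condition of the adjoint.

The terminal-cost preconditioner of [1, Section 3] drops the observation term. On slowly decaying modes, its preconditioned eigenvalues approach $1+T/\gamma$. We instead absorb that term into a rescaling of $\mathcal B$.

### 2.2. A new preconditioner

Define two scalar Riccati sequences, one backward and one forward:

$$
s_{L+1}=0,\quad \sigma_l=\frac{s_{l+1}}{1+s_{l+1}},\quad s_l=q_l+\sigma_l;\qquad p_1=1,\quad p_{l+1}=1+\frac{p_l}{1+q_lp_l}.
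$$

Then $1\le p_l\le l$. Eliminating one scalar variable at a time gives

$$
\begin{aligned}
s_l&=\min_{z_l=1}\ \sum_{i>l}|z_i-z_{i-1}|^2+\sum_{i\ge l}q_i|z_i|^2,\\
\frac1{p_l}&=\min_{z_0=0,\ z_l=1}\ \sum_{i\le l}|z_i-z_{i-1}|^2+\sum_{i<l}q_i|z_i|^2 .
\end{aligned}\tag{2.1}
$$

So $1/p_l$ is the cost of creating a unit state at step $l$, and $s_l$ is the cost of disposing of it. For $0\le\theta\le\pi/2$, with $\sec(\pi/2)=\infty$, put

$$
\omega=\max_l s_lp_l,\qquad \chi=\max_l\,\min\{s_lp_l,\ \sqrt{p_l},\ \sec\theta\}. \tag{2.2}
$$

With $a_l=\sqrt{1+s_l}$, the preconditioner is $P=\mathcal F^*\mathcal F$, where

$$
f_l=(\mathcal Fx)_l=a_lx_l-a_l^{-1}\Phi x_{l-1}. \tag{2.3}
$$

To invert it in parallel, set $w_0=1$ and $w_l=w_{l-1}/(1+s_l)$. Then

$$
\mathcal F=\big(\operatorname{diag}(a_lw_l)\otimes I\big)\,\mathcal B\,\big(\operatorname{diag}(w_l)^{-1}\otimes I\big). \tag{2.4}
$$

As usual in ParaDiag, add $-\alpha\Phi$ to the top-right block of $\mathcal B$, where $0<\alpha<1$. A scaled FFT in time reduces the result to the blocks $I-\alpha^{1/L}e^{2\pi ij/L}\Phi$. For implicit Euler, inverting these takes $L$ independent shifted solves with $K$.

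Call the resulting factor $\mathcal F_\alpha$. Since $x_L/w_L=\sum_l\Phi^{L-l}f_l/(a_lw_l)$ and $a_1w_1\le1$,

$$
\|(\mathcal F_\alpha-\mathcal F)x\|\le\alpha\varrho\|\mathcal Fx\|,\qquad \varrho^2=\sum_l\frac1{w_lw_{l-1}} .
$$

If $\alpha\varrho<1$, using $\mathcal F_\alpha$ multiplies the condition number by at most $\big(\frac{1+\alpha\varrho}{1-\alpha\varrho}\big)^2$. We take $\alpha\varrho\le1/3$, and analyze $P$ from now on.

### 2.3. Analytic eigenvalue bounds

Let $\delta_l=|x_l|^2-|y_l|^2\ge0$ be the energy dissipated in step $l$.

**Theorem 2.1.** *For every contraction $\Phi$ and all weights,*

$$
P(x)=A(x)+\sum_ls_l\delta_l,\qquad \sum_l\frac{\delta_l}{p_l}\le A(x). \tag{2.5}
$$

*Consequently $A\le P\le(1+\omega)A$.*

*Proof.* Expanding (2.3) gives $|f_l|^2=|v_l|^2+s_l|x_l|^2-\sigma_{l-1}|y_{l-1}|^2$. Substitute $s_l|x_l|^2=s_l\delta_l+q_l|y_l|^2+\sigma_l|y_l|^2$ and sum over $l$ to obtain the identity.

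Next, $x_1=v_1$, and the Cauchy–Schwarz inequality applied to $x_{l+1}=y_l+v_{l+1}$ gives

$$
\frac{|x_{l+1}|^2}{p_{l+1}}\le\Big(\frac1{p_l}+q_l\Big)|y_l|^2+|v_{l+1}|^2 .
$$

Summing proves the inequality in (2.5). The last claim follows from $s_l\le\omega/p_l$. ∎

More information about $K$ gives much stronger bounds. Let $\Sigma_\theta$ be the closed sector $|\arg z|\le\theta$.

**Theorem 2.2.** *Let $\Phi=(I+\tau K)^{-1}$ with $K$ accretive, and let $q_l\le2$ for all $l$.*

*(a) If $KK^*-K^*K\le\beta(K+K^*)$ for some $\beta\ge0$, then $P\le(11+\beta T)A$. For terminal cost with $\gamma\ge\tau$, this improves to $P\le(2+\beta T)A$.*

*(b) If the numerical range of $K+I/T$ lies in $\Sigma_\theta$, then $P\le C(1+\chi)A$.*

*Proof.* See Appendix A. ∎

### 2.4. Generalizing past small weights

Call step $l$ *stiff* if $q_l>1$. Partition the steps into stiff singletons and maximal runs of non-stiff steps. Let $A_{\rm d}$ be the corresponding block-diagonal part of $A$. We define a block-diagonal preconditioner $\widetilde P$ as follows.

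- The block of a run is the matrix $A$ of a shorter problem, whose last weight is increased by one if a stiff step follows. Replace it by the matrix $P$ of that problem.
- A stiff block is $I+b^2\Phi^*\Phi$, where $b^2=q_l+1$ if $l<L$ and $b^2=q_L$ if $l=L$. Replace it by $(I+b\Phi)^*(I+b\Phi)$.

If no step is stiff, then $\widetilde P=P$.

> **Algorithm 1.** Apply conjugate gradients to $A$. To precondition a residual, treat all blocks in parallel:
>
> 1. Apply $\mathcal F_\alpha^{-*}$ on each run, using (2.4) and the FFT, and apply $(I+b\Phi)^{-*}$ at each stiff step.
> 2. Apply $\mathcal F_\alpha^{-1}$ and $(I+b\Phi)^{-1}$ in the same way.

**Corollary 2.3.** *Let $\Phi=(I+\tau K)^{-1}$ with $K$ accretive, and let the weights be arbitrary. Under the hypothesis on $K$ in Theorem 2.2(b), $\operatorname{cond}(\widetilde P^{-1}A)\le C(1+\chi)$. Under the hypothesis on $K$ in Theorem 2.2(a), the condition number is at most $48(11+\beta T)$, and at most $48(2+\beta T)$ for terminal cost.*

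*Proof.* Clearly $A\le2A_{\rm d}$. For the reverse comparison, $A_{\rm d}(x)-A(x)$ is the sum of $2\operatorname{Re}\langle x_l,y_{l-1}\rangle$ over the cuts between blocks. Such a term is at most $3|y_{l-1}|^2+|v_l|^2$, and also at most $3|x_l|^2+|v_l|^2$. Use the first bound if $l-1$ is stiff. Otherwise $l$ is stiff, and we use the second.

Since $x_l=y_l+\tau Ky_l$, Lemma C.1 gives $\sum_{l\text{ stiff}}|x_l|^2\le(1+\sqrt{5/2})^2A(x)$. Hence $A_{\rm d}\le24A$.

The matrix $\Phi$ is accretive, so each stiff replacement lies between its block and twice its block. Each run has weights at most $2$. Its Riccati sequences satisfy $p'_l\le p_l$ and $s'_l\le2s_l$. Both follow by induction, the second because $\sigma_l>1/2$ before a stiff step. The run's value of (2.2) is therefore at most $2\chi$, and Theorem 2.2 applies. For terminal cost with $\gamma<\tau$, the only run has weights $(0,\dots,0,1)$. ∎

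### 2.5. Interpreting the eigenvalue results

**Tracking.** With $q_l=q$, both $s_l$ and $qp_l$ are at most the positive root of $s^2=q(1+s)$. Thus $\omega\le1+\sqrt q+q$, and Theorem 2.1 recovers the familiar bound $2$ as $\tau\to0$. If $q>1$, then $p_l\le2$. Hence $\chi\le3$ for every tracking problem.

**Terminal cost.** Here

$$
p_l=l,\qquad s_l=\frac{\tau}{\gamma+T-l\tau},\qquad w_l=\frac{\gamma+T-l\tau}{\gamma+T},
$$

so that $\omega=T/\gamma$ and $\chi=\min\{T/\gamma,\sqrt L,\sec\theta\}$. The new scaling is linear in time. On the run used by Algorithm 1, $\varrho\le L+1$, so $\alpha$ of order $1/L$ suffices for every $\gamma$. For irregular weights the scaling may be poorly conditioned, and we make no claim about rounding errors.

**Advection–diffusion.** Normal matrices have $\beta=0$. This covers all the periodic test equations of [1].

For variable velocities, take a periodic grid in $n$ dimensions with forward and backward differences $D_i^\pm$. Let $K=H+S$, where

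$$
H=\nu\sum_i(D_i^+)^*D_i^+,\qquad S=\tfrac12\sum_i(b_i^+D_i^++b_i^-D_i^-).
$$

Suppose the face velocities $b_i^\pm$ are discretely divergence-free, with difference quotients bounded by $\ell$. Then $S^*=-S$ and $|[D_i^+,S]z|\le\ell\sum_j|D_j^+z|$. Therefore

$$
|K^*z|^2-|Kz|^2=-4\nu\sum_i\operatorname{Re}\langle D_i^+z,[D_i^+,S]z\rangle\le4n\ell\langle Hz,z\rangle .
$$

We may take $\beta=2n\ell$, so the condition number is bounded independently of $\nu$, $\gamma$ and both mesh sizes.

On other domains, suppose only that $H\ge0$, $S^*=-S$ and $|\langle Sz,z\rangle|\le b\nu^{-1/2}\langle Hz,z\rangle^{1/2}|z|$. Then Theorem 2.2(b) applies with $\tan\theta=\frac12\sqrt{\mathrm{Pe}}$, where $\mathrm{Pe}=b^2T/\nu$. This gives $O((1+\mathrm{Pe})^{1/4})$ iterations per digit, uniformly in $\gamma$.

## 3. Optimality among black-box methods

### 3.1. Counting rounds

A *method of width $N$* is a deterministic algorithm that knows $L$, $M$, $q$, $c$, $d$ and the class to which $\Phi$ belongs. In each *round*, it chooses up to $N$ vectors $z$ and rational functions $\varphi$. For each pair it receives its choice of $\varphi(\Phi)z$ or $\varphi(\Phi)^*z$, or is told that $\varphi(\Phi)$ is undefined. All other computation is free. The width may be arbitrarily large, but must not depend on $M$.

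One round can contain entire forward and adjoint simulations, on fine or coarse time grids, and arbitrary shifted solves with $K$ or $K^*$. The model thus includes direct-adjoint loops with perfect time-parallel integrators, the terminal-cost method of [1], and Algorithm 1. The output $v$ need not lie in any Krylov space.

For problems with $J(0)>\min J$, the relative error is

$$
\operatorname{err}(v)=\left(\frac{J(v)-\min J}{J(0)-\min J}\right)^{1/2}.
$$

Worst cases are taken over $M$, $c$, $d$ and the stated class of propagators.

### 3.2. Matching bounds

**Theorem 3.1.** *Fix the weights, $j\ge1$ and $N\ge L^2$. Over all contractions $\Phi$, the smallest worst-case error of a method of width $N$ with $2j$ rounds is*

$$
\frac1{\mathcal T_j(1+2/\omega)} .
$$

*It is attained by Chebyshev iteration preconditioned with $P$.*

*Proof.* In the variable $f=\mathcal Fx$, we have $J=\|\mathcal Gf-D\|^2$, where $\mathcal Gf=(v_l,\sqrt{q_l}\,y_l)_l$ and $D=(c_l,\sqrt{q_l}\,d_l)_l$. The blocks of $\mathcal G$ are polynomials in $\Phi$ of degree at most $L$. Applying $\mathcal G$ or $\mathcal G^*$ takes one round of at most $L^2$ queries.

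By Theorem 2.1, the spectrum of $\mathcal G^*\mathcal G$ lies in $[1/(1+\omega),1]$. The $j$th Chebyshev iterate for the normal equations therefore has at most the stated error. It takes $2j-1$ rounds, and one more round recovers $v$. The lower bound is proved in Appendix B. ∎

**Theorem 3.2.** *Fix the weights, $\theta\in[0,\pi/2]$, $N\ge L$ and $0<\varepsilon\le1/2$. Consider implicit Euler for all $K$ with numerical range in $\Sigma_\theta$.*

*(a) Algorithm 1 reaches error $\varepsilon$ within $C\sqrt{1+\chi}\,\log(1/\varepsilon)$ rounds.*

*(b) If $\chi\ge24$, every method of width $N$ that guarantees error $\varepsilon$ in $k\ge1$ rounds has $k\ge c_0\sqrt\chi\,\log(1/\varepsilon)$.*

*Proof.* An iteration of Algorithm 1 takes four rounds of width $L$: two for $A$ and two for the preconditioner. Part (a) follows from Corollary 2.3 and the conjugate-gradient estimate. Part (b) is proved in Appendix B. ∎

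### 3.3. Interpreting the lower bounds

The hard instances consist of a bundle of long pipes, a junction described by a contraction $Z$, and an outlet. A pulse is cheap to build up inside the pipes and expensive to correct after the junction. This imbalance makes the control problem contain a ridge regression with the arbitrary matrix $Z$. A forward simulation crosses the junction only once, however long it runs. The reduction to ridge regression does not depend on the computational model.

The tracking method of [1] also uses coupled $2\times2$ solves, which are not single queries in our model. Each reduces to inverting $E^*E+b^2I$, where $b>0$ and $E$ is an accretive shift of $\tau K$. The preconditioner $(E+bI)^*(E+bI)$ solves this to tolerance $\eta\le1/2$ in $O(\log(1/\eta))$ rounds. So, in the setting of Theorem 3.2(b), a method that performs its coupled solves in this way needs at least a constant times $\sqrt\chi\log(1/\varepsilon)/\log(1/\eta)$ batches of solves. Exact coupled solves are not covered.

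## 4. Parallel-scaling analysis

We consider implicit Euler and measure weak scalability by the number of rounds per digit, in the two regimes of [1]. Corollary 2.3 bounds this number by an absolute constant for tracking with any accretive $K$, and for any objective with normal accretive $K$. For terminal cost with general $K$, Theorem 3.2 gives the following.

**Increasing the time horizon.** Fix $\tau$ and $\gamma$, and let $L$ grow. If $\theta<\pi/2$, then $\chi\le\sec\theta$ and Algorithm 1 scales weakly. Over all accretive matrices, $\chi=\sqrt L$ for large $L$. The optimal number of rounds per digit is then $\Theta(L^{1/4})$, so no method in the model scales weakly on that class.

**Decreasing the time step.** Fix $T$ and $\gamma$, and let $L$ grow. Then $\chi$ increases to $\min\{T/\gamma,\sec\theta\}$, and Algorithm 1 scales weakly. A bound that is also independent of $\gamma$ is achievable on the class $\Sigma_\theta$ if and only if $\theta<\pi/2$.

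## 5. Conclusions

For dissipative linear equations with full control and full-state observation, two scalar Riccati sequences determine how well an objective can be parallelized in time using forward and adjoint solves. The backward sequence supplies the preconditioner. Its product with the forward sequence gives the exact minimax error over all contractions. For implicit Euler on a sector, the quantity $\chi$ gives the optimal order once $\chi\ge24$.

We have not optimized the constants in Theorems 2.2(b) and 3.2, and we report no numerical experiments. Randomized methods, exact coupled solves and spatially restricted controls are outside the present results.

## Appendix A. Proof of Theorem 2.2

Write $\widehat K=\tau K$ and $G=I+\widehat K$, so that $x_l=Gy_l$. Define the positive semidefinite form

$$
\delta(z)=|Gz|^2-|z|^2=2\operatorname{Re}\langle\widehat Kz,z\rangle+|\widehat Kz|^2 .
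$$

Then $\delta_l=\delta(y_l)$. Normalize $A(x)=1$. By (2.5), we must bound $\sum_ls_l\delta_l$.

### Part (a)

Let $\delta'_l=|G^*y_l|^2-|y_l|^2$. The hypothesis gives $\delta'_l-\delta_l\le\tau\beta\delta_l$. Expanding squares shows that

$$
\|v\|^2=\sum_l|y_l-G^*y_{l-1}|^2+\delta_L+\sum_{l<L}(\delta_l-\delta'_l).
$$

Minimizing over $y_l$ gives $|y_l-G^*y_{l-1}|^2+s_l|y_l|^2\ge\sigma_{l-1}|G^*y_{l-1}|^2$. Sum these inequalities and combine them with the identity:

$$
1\ge\delta_L+\sum_{l<L}\big[\sigma_l\delta_l-(1-\sigma_l)(\delta'_l-\delta_l)\big].
$$

By (2.5) and $p_l\le L$, we have $\sum_l\delta_l\le L$. Hence

$$
\delta_L+\sum_{l<L}\sigma_l\delta_l\le1+\beta T .
$$

For terminal cost with $q_L\le1$, this proves $P(x)\le2+\beta T$. In general we must add $\sum_lq_l\delta_l$. Since $\delta_l\le|y_l|^2+2|\widehat Ky_l|^2$ and $q_l\le2$, Lemma C.1 bounds this sum by $1+15/2$. ∎

### Part (b)

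Let $\Omega=\max_l\min\{s_lp_l,\sqrt{p_l}\}$, so that $\chi=\min\{\Omega,\sec\theta\}$. We use a cutoff $\vartheta$. The choice $\vartheta=0$ will give $P(x)\le C\sec\theta$, and the choice $\vartheta=1/(1+\Omega)$ will give $P(x)\le C(1+\Omega)$. Note that $s_l\le3$.

**A high-frequency energy.** Put $R_\lambda=\widehat K(\widehat K+\lambda)^{-1}$ and

$$
X(s)=\int_{\max(s,\vartheta)}^6R_\lambda^*R_\lambda\,d\lambda .
$$

By Lemma C.3(a), $0\le X(s)\le6I$, and $0\le X(s)-X(s')\le(s'-s)I$ for $s\le s'$. Define the nonnegative numbers

$$
E_l=\langle X(s_l)y_l,y_l\rangle,\qquad h_l=\int_{\max(s_l,\vartheta)}^6\delta(R_\lambda y_l)\,d\lambda,\qquad g_l=\langle(X(\sigma_{l-1})-X(s_l))x_l,x_l\rangle .
$$

Since $R_\lambda$ commutes with $G$, we have $E_l+h_l+g_l=\langle X(\sigma_{l-1})x_l,x_l\rangle$. For $l=1$, this is at most $6|v_1|^2$. For $l\ge2$, use $X(\sigma_{l-1})\le X(s_{l-1})+q_{l-1}I$ and $x_l=y_{l-1}+v_l$ to get

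$$
E_l+h_l+g_l\le E_{l-1}+2|X(s_{l-1})y_{l-1}|\,|v_l|+10|v_l|^2+2q_{l-1}|y_{l-1}|^2 .
$$

Summing gives

$$
\Gamma:=\sum_l(h_l+g_l)\le10+2\Big(\sum_l|X(s_l)y_l|^2\Big)^{1/2}. \tag{A.1}
$$

If $\vartheta=0$ and $\theta<\pi/2$, Lemmas C.3(b) and C.2 give $\Gamma\le10+6\pi\sec\theta$.

If $\vartheta=1/(1+\Omega)$, Lemma C.3(c) and Cauchy–Schwarz give $|X(s_l)y_l|^2\le288h_l/\vartheta$. Then (A.1) gives $\Gamma\le20+1152(1+\Omega)$.

**Steps with $s_l\ge4\vartheta$.** We may assume $s=s_l>0$. For $\lambda\in[s,2s]$, put $S_\lambda=I-R_\lambda$. Then $S_\lambda(x_l-y_l)=\lambda\Phi R_\lambda x_l$, so Lemma C.3(a) gives

$$
\delta(S_\lambda y_l)=|S_\lambda x_l|^2-|S_\lambda y_l|^2\le2\lambda|x_l|\,|R_sx_l| .
$$

Integrate $\delta_l\le2\delta(R_\lambda y_l)+2\delta(S_\lambda y_l)$ over $[s,2s]$ to obtain

$$
s\delta_l\le2h_l+6s^2|x_l|\,|R_sx_l| .
$$

We have $\sigma_{l-1}\ge s/4\ge\vartheta$ and $s-\sigma_{l-1}\ge s^2/4$. Since $|R_\lambda x_l|$ is nonincreasing in $\lambda$, it follows that $g_l\ge s^2|R_sx_l|^2/4$. Therefore

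$$
s_l\delta_l\le2h_l+12s_l|x_l|\sqrt{g_l}.
$$

By (2.3), $s_lx_l=a_lf_l-v_l$. Since $a_l\le2$ and $P(x)\ge1$, this gives $\sum_ls_l^2|x_l|^2\le9P(x)$. These steps thus contribute at most $2\Gamma+36\sqrt{P(x)\Gamma}$ to $\sum_ls_l\delta_l$.

**Steps with $s_l<4\vartheta$.** These occur only for the second cutoff. Either $s_lp_l\le\Omega$ or $p_l\le\Omega^2$, and in both cases $s_lp_l\le4\Omega$. By (2.5), these steps contribute at most $4\Omega$.

**Conclusion.** Use $36\sqrt{P(x)\Gamma}\le P(x)/2+648\Gamma$. The first cutoff gives $P(x)\le2+1300\Gamma$, and the second gives $P(x)\le2+8\Omega+1300\Gamma$. The two bounds on $\Gamma$ complete the proof. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Embedding a ridge regression

Fix matrices $\Phi_1,\Phi_2,E$. For an $n\times n$ contraction $Z$, consider

$$
\Phi(Z)=\begin{bmatrix}\Phi_1\otimes I_n&0\\E\otimes Z&\Phi_2\otimes I_n\end{bmatrix}. \tag{B.1}
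$$

Call the two components the *source* and the *sink*. If the source has zero data, the objective takes the form

$$
J=\|(U\otimes I)x^1\|^2+\|(V\otimes Z)x^1+(W\otimes I)x^2-D\|^2 .
$$

Here $U,V,W$ do not depend on $Z$, the matrix $U$ is injective, and $D$ collects the sink data $(c_l,\sqrt{q_l}\,d_l)$. Define

$$
r=\max_{\xi\ne0}\frac{\min_z\|V\xi+Wz\|^2}{\|U\xi\|^2}. \tag{B.2}
$$

For $n=1$, $Z=1$ and zero data, this is the largest ratio between the cost that a source trajectory forces on the sink and the trajectory's own cost.

**Lemma B.1.** *Let $r>0$ and $j\ge1$. On the family (B.1), every method with at most $2j$ rounds has worst-case error at least $1/\mathcal T_j(1+2/r)$.*

*Proof.* **Reduction.** Let $\Pi$ be the orthogonal projector onto $(\operatorname{ran}W)^\perp$. Let $\xi$ attain (B.2), with $\|U\xi\|=1$. Then $V^*\Pi V\xi=rU^*U\xi$.

For $g\in\mathbb C^n$, choose $D=\Pi V\xi\otimes g$. These data are admissible, because the observation rows with $q_l=0$ vanish in both $V$ and $W$. Decompose

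$$
x^1=\xi\otimes w+x^\perp,\qquad w=(\xi^*U^*U\otimes I)x^1 .
$$

Minimize $J$ over $x^2$. By the eigenvector equation, all cross terms with $x^\perp$ vanish. Hence

$$
J\ge F(w):=|w|^2+r|Zw-g|^2,\qquad \min J=\min F,\qquad J(0)=F(0).
$$

The output of a method determines $w$ without reference to $Z$.

The spectrum of $\Phi(Z)$ does not depend on $Z$. Moreover, $\varphi(\Phi(Z))$ again has the form (B.1), with factors independent of $Z$. A round can thus be answered using at most $N'=N\max(\dim\Phi_1,\dim\Phi_2)$ simultaneous products with $Z$ or $Z^*$.

**A hard spectrum.** This step is the classical sharpness argument for conjugate gradients [7]. Fix $0<\eta<r$. Let $\lambda_0,\dots,\lambda_j$ be the Chebyshev extremal points of $[1+\eta,1+r]$, with Lagrange polynomials $\ell_i$. The signs of $\ell_i(0)$ alternate, so

$$
\Theta:=\sum_i|\ell_i(0)|=\mathcal T_j\Big(\frac{2+r+\eta}{r-\eta}\Big).
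$$

Put $\mu_i=|\ell_i(0)|/\Theta$. If $\psi$ has degree at most $j$ and $\psi(0)=1$, interpolation and Cauchy–Schwarz give

$$
\sum_i\mu_i|\psi(\lambda_i)|^2\ge\Theta^{-2}.
$$

Take $Z_0=\operatorname{diag}\big(\sqrt{(\lambda_i-1)/r}\big)$. Choose $g_0$ so that the minimizer of $F$ has entries $\sqrt{\mu_i/\lambda_i}$. Then $F(0)-\min F=1$. On the $j$-dimensional Krylov space of $Z_0^*Z_0$ started at $Z_0^*g_0$, we have $F-\min F\ge\Theta^{-2}$.

Golub–Kahan bidiagonalization, started at $g_0$, yields left vectors $e_0,e_2,\dots,e_{2j}$ and right vectors $e_1,e_3,\dots,e_{2j+1}$. The matrix $Z_0$ couples only consecutive vectors. The Krylov space above is spanned by $e_1,e_3,\dots,e_{2j-1}$.

**The adversary.** Take $n\ge2j(N'+1)+3$. We realize this chain with orthonormal vectors in $\mathbb C^n$, keeping its coefficients and extending $Z$ by zero. First fix $e_0$ and set $g=|g_0|e_0$.

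After seeing round $i$, choose $e_i$ orthogonal to the earlier chain vectors and to all vectors submitted so far. The answers in that round then depend only on $e_0,\dots,e_i$, so they remain consistent with all later choices. After the output, choose $e_{2j+1}$ in the same way, and also orthogonal to $w$.

The part of $w$ outside the span of the right vectors lies in $\ker Z$, so it only increases $F$. The remaining part lies in the Krylov space. Thus $\operatorname{err}\ge1/\Theta$. Let $\eta\to0$. ∎

### B.2. The lower bound in Theorem 3.1

Take $2L$ cells. Let $\Phi(Z)$ move the content of cell $i$ to cell $i+1$, multiply by $Z$ on the link from $L$ to $L+1$, and discard the content of the last cell. This is a contraction of the form (B.1).

Choose $l_*$ with $s_{l_*}p_{l_*}=\omega$, and let $z$ attain $1/p_{l_*}$ in (2.1). For $l\le l_*$, let the source variable $x_l$ equal $z_l$ in cell $L-l_*+l$ and zero elsewhere. Let it vanish for $l>l_*$. This trajectory costs $1/p_{l_*}$.

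With $Z=1$, it forces $y_{l_*}=1$ in cell $L+1$. Following that entry through the sink and applying (2.1) shows that the sink pays at least $s_{l_*}$. Hence $r\ge\omega$, and Lemma B.1 applies. ∎

### B.3. Proof of Theorem 3.2(b)

Let $l_*$ attain $\chi$ in (2.2), and write $p=p_{l_*}$ and $s=s_{l_*}$. Set

$$
m=\frac\chi{12},\qquad \Lambda=\frac p4,\qquad \mu=\frac{m^2}\Lambda,\qquad h=\frac\Lambda m,\qquad \kappa=\frac{m+1}\Lambda .
$$

Since $\chi\ge24$, $p\ge\chi^2$ and $sp\ge\chi$, we have $m\ge2$, $\mu\le1$, $h\ge72$ and $s\ge2\kappa$.

**The matrix.** Use source cells $i=0,\dots,\lceil m^2\rceil-1$ and one sink cell, denoted $\star$. With $\zeta=1-1/m$, define

$$
(\mathcal Sy)_i=y_{i+1},\qquad (\mathcal Sy)_\star=\sqrt{1-\zeta^2}\,Zy_0+\zeta y_\star ,
$$

where $y_{\lceil m^2\rceil}=0$. This is a contraction. Put

$$
\tau K=\mu\big((1+m^{-2})I-\mathcal S\big).
$$

Its numerical range lies in the disk with center $\mu(1+m^{-2})$ and radius $\mu$. That disk lies in a sector whose half-angle has tangent at most $m/\sqrt2$, and hence secant at most $m\le\sec\theta$. So $K$ is admissible, and its implicit-Euler propagator has the form (B.1). It remains to bound $r$ from below, for which we take $n=1$ and $Z=1$.

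**A cheap source trajectory.** The source equation is upwind transport:

$$
v_{l,i}=y_{l,i}-y_{l-1,i}+\mu(y_{l,i}-y_{l,i+1})+y_{l,i}/\Lambda .
$$

Let $\phi(\xi)=\sin^2(\pi\xi)$ on $[0,1]$, extended by zero, and let $\rho(t)=\max(0,1-t/\Lambda)$. With $t=l_*-l$ and $\xi=(\mu t-i)/m$, take

$$
y_{l,i}=\rho(t)\phi(\xi).
$$

This vanishes unless $0<t<\Lambda$ and $i<m^2$. It therefore satisfies the inflow condition, and it satisfies the initial condition because $l_*\ge p>\Lambda$. Its control is

$$
\begin{aligned}
v_{l,i}={}&\rho(t)\big[\phi(\xi)-\phi(\xi+\tfrac\mu m)+\mu\phi(\xi)-\mu\phi(\xi-\tfrac1m)\big]\\
&+\big(\rho(t)-\rho(t+1)\big)\phi(\xi+\tfrac\mu m)+y_{l,i}/\Lambda .
\end{aligned}
$$

The first-order terms in the bracket cancel. Since $\phi'$ is $2\pi^2$-Lipschitz, the bracket is at most $\pi^2(\mu^2+\mu)/m^2\le20/\Lambda$ in modulus. Thus $|v_{l,i}|\le22/\Lambda$. The control is nonzero for at most $\Lambda+1$ values of $l$, and at most $m+3$ values of $i$ for each $l$.

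For the observation cost, let $z$ attain $1/p$ in (2.1). Cauchy–Schwarz gives $|1-z_l|^2\le t/p\le1/4$ for $0<t<\Lambda$. Therefore $\sum_{0<t<\Lambda}q_l\le4/p=1/\Lambda$. Since $|y_l|^2\le m+1$, the total source cost is at most

$$
\frac{484(\Lambda+1)(m+3)}{\Lambda^2}+\frac{m+1}\Lambda\le\frac{1600m}\Lambda . \tag{B.3}
$$

**The cost to the sink.** Now write $z_l$ for the sink state and $v_l$ for the sink control. Then

$$
(1+\kappa)z_l-z_{l-1}=v_l+by_{l,0},\qquad b=\mu\sqrt{1-\zeta^2}\ge\mu/\sqrt m .
$$

Without sink control, the state at $l_*$ would be

$$
\bar z=b\sum_{t=0}^{l_*-1}(1+\kappa)^{-t-1}\rho(t)\phi(t/h).
$$

The interval $[h/4,3h/4]$ contains at least $h/2-1$ integers. At each of them, the three factors are at least $e^{-3/2}$, $5/8$ and $1/2$. Thus $\bar z\ge bh/30\ge\sqrt m/30$.

For any sink control, Cauchy–Schwarz gives $\sum_{l\le l_*}|v_l|^2\ge2\kappa|z_{l_*}-\bar z|^2$. For $l>l_*$ there is no inflow, so

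$$
|v_l|^2=|(1+\kappa)z_l-z_{l-1}|^2\ge|z_l-z_{l-1}|^2+\kappa\big(|z_l|^2-|z_{l-1}|^2\big).
$$

By (2.1), these later controls and the observations from $l_*$ onward cost at least $(s-\kappa)|z_{l_*}|^2\ge\kappa|z_{l_*}|^2$. The total sink cost is therefore at least

$$
\min_z\big(2\kappa|z-\bar z|^2+\kappa|z|^2\big)=\tfrac23\kappa\bar z^2\ge\frac{m^2}{1350\Lambda}.
$$

Dividing by (B.3) gives $r\ge10^{-8}\chi$.

Finally, $\mathcal T_j(1+2/r)\le e^{2j/\sqrt r}$. Lemma B.1 with $j=\lceil k/2\rceil$ gives $2k\ge k+1\ge\sqrt r\,\log(1/\varepsilon)$. ∎

## Appendix C. Proofs of auxiliary lemmas

Throughout, $K$ is accretive and $\Phi=G^{-1}$, in the notation of Appendix A.

**Lemma C.1.** *For arbitrary weights, $\sum_l\frac{q_l}{1+q_l}|\widehat Ky_l|^2\le\frac54A(x)$.*

*Proof.* Accretivity of $K^*$ gives $|(I-\Phi^*)z|^2\le|z|^2-|\Phi^*z|^2$. Telescoping and taking adjoints yields

$$
\Big|\sum_{i\ge0}(I-\Phi)\Phi^iz_i\Big|^2\le\sum_i|z_i|^2 . \tag{C.1}
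$$

Let $\eta_l=q_l/(1+q_l)$, $b_1=v_1$ and $b_{l+1}=v_{l+1}+\eta_ly_l$. Since $q_l/(1+q_l)^2\le1/4$, Cauchy–Schwarz gives $\|b\|^2\le\frac54A(x)$. Also $x_{l+1}=(1-\eta_l)\Phi x_l+b_{l+1}$, so

$$
x_l=\sum_{j\le l}\pi_{lj}\Phi^{l-j}b_j,\qquad \pi_{lj}=\prod_{i=j}^{l-1}(1-\eta_i)\le1 .
$$

Because $\widehat Ky_l=(I-\Phi)x_l$, (C.1) gives $|\widehat Ky_l|^2\le\sum_{j\le l}\pi_{lj}|b_j|^2$. Multiply by $\eta_l$, sum over $l$, and use the telescoping bound $\sum_{l\ge j}\eta_l\pi_{lj}\le1$. ∎

**Lemma C.2.** *If the numerical range of $K+I/T$ lies in $\Sigma_\theta$ with $\theta<\pi/2$, then $\big(\sum_l|\widehat Ky_l|^2\big)^{1/2}\le3\sec\theta\,\|v\|$.*

*Proof.* We use the standard Plancherel argument for maximal regularity [3]. Put $K'=\widehat K+I/L$ and $b=v+y/L$. Then $y_l-y_{l-1}+K'y_l=b_l$. Since $\|y\|\le L\|v\|$, we have $\|b\|\le2\|v\|$.

Continue this recursion with $b_l=0$ for $l>L$. The solution is square summable. For $|\zeta|=1$, the generating functions satisfy $(1-\zeta+K')\hat y=\hat b$, and hence

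$$
|\hat b|\,|K'\hat y|\ge\big|\,|K'\hat y|^2+(1-\zeta)\langle\hat y,K'\hat y\rangle\big|\ge\cos\theta\,|K'\hat y|^2 .
$$

The last step holds because the second term has argument at most $\pi/2+\theta$ in modulus. Plancherel's theorem gives $\|K'y\|\le2\sec\theta\,\|v\|$. Subtracting $y/L$ proves the claim. ∎

**Lemma C.3.** *Let $R_\lambda=\widehat K(\widehat K+\lambda)^{-1}$ for $\lambda>0$.*

*(a) Both $R_\lambda$ and $I-R_\lambda$ are contractions, and $|R_\lambda z|$ is nonincreasing in $\lambda$.*

*(b) For $0\le a\le b<\infty$, $\big|\int_a^bR_\lambda^*R_\lambda z\,d\lambda\big|\le\pi|\widehat Kz|$.*

*(c) For $\lambda\le6$, $|R_\lambda^*z|^2\le288\,\delta(z)/\lambda^2$.*

*Proof.* (a) All three terms in

$$
|(\widehat K+\lambda)z|^2=|\widehat Kz|^2+2\lambda\operatorname{Re}\langle\widehat Kz,z\rangle+\lambda^2|z|^2
$$

are nonnegative. This gives the two contractions. It also shows that $(\widehat K+\mu)(\widehat K+\lambda)^{-1}$ is a contraction for $0<\mu\le\lambda$, and this operator maps $R_\mu z$ to $R_\lambda z$.

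(b) This estimate is in the spirit of Kato [10]. By continuity, assume $a>0$. Put $Y_\lambda=(\widehat K+\lambda)^{-1}$ and $H=(\widehat K+\widehat K^*)/2$. Then

$$
R_\lambda^*R_\lambda=\big[\tfrac12(Y_\lambda-Y_\lambda^*)+Y_\lambda^*HY_\lambda\big]\widehat K .
$$

It suffices to show that each term in the bracket integrates to a matrix of norm at most $\pi/2$.

For the first term, $\int_a^bY_\lambda\,d\lambda=\varphi(\widehat K)$ with $\varphi(z)=\log\frac{z+b}{z+a}$, and $|\operatorname{Im}\varphi|\le\pi/2$ on the right half-plane. By von Neumann's inequality [14], a bounded function analytic near the closed right half-plane, with nonnegative real part there, maps accretive matrices to accretive matrices. Apply this to $\pi/2\pm i\varphi$.

For the second term, $H^{1/2}Y_\lambda z$ is the Laplace transform of $H^{1/2}e^{-t\widehat K}z$. The energy identity bounds the squared $L^2(0,\infty)$ norm of the latter by $|z|^2/2$. By Hilbert's integral inequality [8], the Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$. This gives the bound $\pi/2$.

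(c) We have $R_\lambda=(I-\Phi)GY_\lambda$. The expansion in (a) gives $\|GY_\lambda\|\le\max(1,1/\lambda)\le6/\lambda$. Since $\Phi^*$ is a contraction,

$$
|(I-\Phi^*)z|^2\le2\operatorname{Re}\langle(I-\Phi)z,z\rangle=\delta(\Phi z)+|\widehat K\Phi z|^2\le2\delta(\Phi z).
$$

Finally, $\Phi z=z-\Phi\widehat Kz$ and $\delta(\Phi\widehat Kz)\le|\widehat Kz|^2\le\delta(z)$. Hence $\delta(\Phi z)\le4\delta(z)$, and the constants multiply to $36\cdot8=288$. ∎

## References

Standard facts on Chebyshev iteration and conjugate gradients are used as in [17].

1. A. Bouillon, G. Samaey, K. Meerbergen, *On generalized preconditioners for time-parallel parabolic optimal control*, SIAM J. Sci. Comput. 46 (2024), A2298–A2323.
2. B. Delyon, Y. Hu, *Simulation of conditioned diffusion and application to parameter estimation*, Stochastic Process. Appl. 116 (2006), 1660–1675.
3. L. de Simon, *Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine*, Rend. Sem. Mat. Univ. Padova 34 (1964), 205–223.
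4. M. J. Gander, F. Nataf, *AILU: a preconditioner based on the analytic factorization of the elliptic operator*, Numer. Linear Algebra Appl. 7 (2000).
5. G. Garai, *Continuous two-sided ParaDiag convergence for parabolic optimal control*, arXiv:2612.17431 (2026).
6. S. Götschel, M. L. Minion, *An efficient parallel-in-time method for optimization with parabolic PDEs*, SIAM J. Sci. Comput. 41 (2019), C603–C626.
7. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math. 33 (1979), 181–193.
8. G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952, Chapter IX.
9. S. Y. Hon, P. Y. Fung, X.-L. Lin, *An optimal diagonalization-based preconditioner for parabolic optimal control problems*, SIAM J. Matrix Anal. Appl. 47 (2026), 214–243.
10. T. Kato, *Fractional powers of dissipative operators*, J. Math. Soc. Japan 13 (1961), 246–274.
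11. X.-L. Lin, S.-L. Wu, *A parallel-in-time preconditioner for Crank–Nicolson discretization of a parabolic optimal control problem*, J. Comput. Appl. Math. 451 (2024), 116106.
12. K.-A. Mardal, J. Sogn, S. Takacs, *A robust and time-parallel preconditioner for parabolic reconstruction problems using Isogeometric Analysis*, arXiv:2407.17964 (2024).
13. A. S. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992), 153–175.
14. J. von Neumann, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes*, Math. Nachr. 4 (1951), 258–281.
15. J. W. Pearson, M. Stoll, A. J. Wathen, *Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl. 33 (2012), 1126–1152.
16. J. W. Pearson, A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numer. Linear Algebra Appl. 19 (2012), 816–829.
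17. Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.
18. G. Wittum, *Filternde Zerlegungen*, Teubner, 1992.
19. B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro, *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, NeurIPS, 2018.
20. S.-L. Wu, T. Zhou, *Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems*, ESAIM Control Optim. Calc. Var. 26 (2020), Paper 88.
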